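# Bayesian Learning in Social Networks with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many past actions must remain observable for Bayesian agents to learn from boundedly informative signals. In the binary sequential model of Acemoglu, Dahleh, Lobel and Ozdaglar (2011), with independently drawn neighbourhoods, the answer is three. We construct one stochastic network, in which agent $n$ observes a subset of $\{n-1,n-3\}$, such that the probability of error vanishes at a polynomial rate for every informative signal structure and in every equilibrium. If private beliefs are bounded and only two past actions remain observable at each date, learning fails in every equilibrium. A set of observation lags supports learning from bounded beliefs, for some choice of link probabilities, if and only if it is not contained in a set of the form $\{d,2d\}$. With bounded beliefs, no deterministic network of finite memory learns. Stochastic networks of finite memory, tailored to the signals, attain error $O(n^{-\alpha})$ for any given $\alpha<1$ under a fixed tie-breaking rule for isolated agents, and no network attains $\alpha>1$.

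*Key words:* Social learning, Social networks, Finite memory, Bounded beliefs, Herding

*JEL Codes:* C72, D83, D85

## 1. INTRODUCTION

How much of its past must a society keep in view in order to learn? Suppose that individuals choose one after another between two actions, each guided by a private signal of limited strength and by some earlier choices. Nobody will follow her signal against a precedent that is very likely to be right. Yet a mistaken precedent can be overturned only by the combined weight of many signals, and the more reliable precedents become, the more signals are needed. This suggests that learning requires an ever larger record of past choices. We show that it does not.

Consider a platform on which customers choose between two products. It stores only the last few choices, and it may randomize over which of them each customer sees. Its display policy is public and does not depend on the choices themselves. It cannot falsify a record, elicit a signal or pay anyone to experiment. Can late customers nevertheless be almost certain to choose well?

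We study this question in the model of Acemoglu, Dahleh, Lobel and Ozdaglar (2011), henceforth ADLO. They showed that with unbounded private beliefs, learning occurs exactly when the network has expanding observations. Observing one's immediate predecessor is then enough. With bounded beliefs, observing the whole history leads to herds that may be wrong (Banerjee, 1992; Bikhchandani, Hirshleifer and Welch, 1992; Smith and Sørensen, 2000). ADLO found stochastic networks that escape this outcome, but these rely on agents who see every earlier action.

The concept that organizes our results is the *memory* of a network: the number of past actions that, at any one date, may still be observed by someone in the future. Bounded memory is much more restrictive than bounded neighbourhoods. Each agent may look at only a few others while society as a whole keeps an enormous record.

We prove four theorems.

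- **Theorem 1.** Memory three suffices. A single network, in which agent $n$ can observe only agents $n-1$ and $n-3$, yields learning at a polynomial rate for every signal structure and in every equilibrium.
- **Theorem 2.** With bounded beliefs, memory two never suffices. Together, the first two theorems determine exactly which sets of observation lags can support learning.
- **Theorem 3.** With bounded beliefs and finite memory, learning requires a stochastic network.
- **Theorem 4.** With bounded beliefs, a large finite memory can bring the exponent of the learning rate arbitrarily close to the best possible in any network. Here the network depends on the signals, and agents who observe nobody break ties in a fixed way.

The question descends from Cover (1969), who showed that a time-varying rule with a four-valued memory can identify the true hypothesis in the limit. Time-invariant rules cannot do so when likelihood ratios are bounded (Hellman and Cover, 1970). The closest paper to ours is Drakopoulos, Ozdaglar and Tsitsiklis (2013). Their agents have bounded beliefs and see the last $K$ actions. A planner who dictates the decision rules can obtain learning if and only if $K\ge2$, whereas equilibrium behaviour yields learning for no $K$. We show that randomly withholding parts of the window restores learning in equilibrium, and that self-interest raises the required memory by exactly one action.

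Two recent papers have changed what is known about bounded beliefs. Chen (2026) refutes Theorem 3(c) of ADLO with a deterministic network that has bounded neighbourhoods and learns from symmetric binary signals. Chen also corrects their Theorem 4, and proves that learning fails if, of any two agents whom someone observes, one has always observed the other. That condition need not hold under memory two. Sugano (2026) constructs a deterministic learning network for each bounded signal structure and shows that no deterministic network serves them all. By our Theorem 3, the learning networks in these deterministic constructions necessarily have unbounded memory. Lu, Chong, Lu and Gao (2024) obtain learning on finite butterfly networks of growing width, under the weaker criterion of vanishing average error.

We borrow three ideas. The use of isolated agents to supply information is due to Sgroi (2002) and, in randomized form, to ADLO. The strict gain from observing two conflicting actions is central to Banerjee and Fudenberg (2004). Subjecting a stored decision to increasingly demanding tests is Cover's idea. Our contribution on the positive side is a way of making self-interested agents carry out arbitrarily long tests within a fixed memory.

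Section 2 presents the model and Section 3 the properties of equilibrium that we use. Section 4 states and discusses the results, and Section 5 concludes. The proofs are in Appendix A.

## 2. MODEL

The state $\theta\in\{0,1\}$ takes each value with probability $1/2$. Agents $n=1,2,\dots$ act in order. Agent $n$ chooses $x_n\in\{0,1\}$ and earns one if $x_n=\theta$ and zero otherwise.

Agent $n$ has a private signal $s_n$. Given $\theta$, signals are independent with law $\mathbb F_\theta$. A *signal structure* is a pair of distinct, mutually absolutely continuous laws $(\mathbb F_0,\mathbb F_1)$. Write $\Lambda=d\mathbb F_1/d\mathbb F_0$. Private beliefs are *bounded* if $1/\gamma\le\Lambda\le\gamma$ almost surely for some finite $\gamma$.

Agent $n$ also sees the identities and actions of the agents in her neighbourhood $B(n)\subseteq\{1,\dots,n-1\}$, but not their neighbourhoods. She is *isolated* if $B(n)=\emptyset$. The set $B(n)$ has law $\mathbb Q_n$, and neighbourhoods are independent of one another, of the state and of the signals. The *network topology* $\{\mathbb Q_n\}$ is commonly known. It is *deterministic* if every $\mathbb Q_n$ is a point mass.

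**Definition 1.** A topology has *memory $K$* if there are non-random sets $S_0=\emptyset,S_1,S_2,\dots$ such that, for every $n$,
$$|S_n|\le K,\qquad S_n\subseteq S_{n-1}\cup\{n\},\qquad B(n)\subseteq S_{n-1}\ \text{ almost surely}.$$
We call $(S_n)$ a *memory sequence*.

**Definition 2.** Let $D$ be a set of positive integers. A topology has *lags in $D$* if $B(n)\subseteq\{n-d:d\in D\}$ almost surely for every $n$. It has *window $K$* if it has lags in $\{1,\dots,K\}$.

Window $K$ implies memory $K$. Memory is the more permissive notion, since it allows an action to be stored for an arbitrarily long time.

## 3. EQUILIBRIUM STRATEGIES

A strategy maps an agent's signal, neighbourhood and observed actions into an action. In an *equilibrium*, each agent maximizes her probability of matching the state given the strategies of her predecessors. Equilibria exist by induction on $n$. Mixed strategies are covered by appending an uninformative random variable to the signal.

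Fix an equilibrium. Let $\mathbb P_\theta$ denote probability conditional on the state, and let
$$e_n=\mathbb P(x_n\ne\theta),\qquad e_n(B)=\mathbb P(x_n\neq\theta\mid B(n)=B).$$
We call $e_n$ the *error* of agent $n$.

**Definition 3.** *Asymptotic learning* occurs if $e_n\to0$.

We use two standard facts throughout. First, an agent chooses 1 if the likelihood ratio of her observed actions, multiplied by $\Lambda(s_n)$, exceeds one, and chooses 0 if the product is below one. With bounded beliefs, she therefore ignores her signal whenever the observed actions are more than $\gamma$ times as likely in one state as in the other. Second, a finite profile of actions that has positive probability in one state has positive probability in both. In particular, $e_n>0$ for all $n$.

Two constants summarize the signal structure:
$$\eta=\frac12\Big(1-\int\sqrt{\Lambda}\,d\mathbb F_0\Big),\qquad \kappa=\min_{\theta}\min\{\mathbb F_\theta(\Lambda>1),\ \mathbb F_\theta(\Lambda<1)\}.$$
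Both lie in $(0,1/2]$.

**Proposition 1.** *For every signal structure and equilibrium, the following hold for neighbourhoods of positive probability.*

*(a) $e_n(B)\le 1/2-\eta$, and $e_n(B)\le e_i$ for every $i\in B$.*

*(b) An agent who observes a single action repeats it with probability at least $\kappa$, whatever the action and the state.*

*(c) $e_n(\{i,j\})\le\frac12(e_i+e_j)-\eta\,\mathbb P(x_i\ne x_j)$.*

*Proof.* See Appendix A. ∥

Part (a) contains the imitation principle of ADLO (Lemma A2). Part (c) is a version of the argument of Banerjee and Fudenberg (2004).

## 4. MAIN RESULTS

### 4.1. *Asymptotic learning with memory three*

**Theorem 1.** *Let $a<b$ be positive integers with $b\neq2a$. There is a topology with lags in $\{a,b\}$, depending only on $a$ and $b$, with the following property. For every signal structure there are constants $C,\alpha>0$ such that, in every equilibrium,*
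$$e_n\le Cn^{-\alpha}\qquad\text{for all }n.$$
*In particular, one topology with window three yields asymptotic learning for every signal structure and in every equilibrium.*

*Proof.* See Appendix A. ∥

To describe the mechanism, suppose for now that agents repeat any unanimous observation. The network carries an *incumbent* action and a *challenger*. The challenger starts as a copy of the incumbent, except that with small probability it comes from an isolated agent. When the two differ, the challenger is usually wrong, so an agent who knew which was which would side with the incumbent.

The network conceals which is which. Two agents independently observe the challenger with probability $1-p$ and the incumbent with probability $p$. A third agent observes these two, and her action becomes the new challenger. When she sees a conflict, she cannot tell which side came from the incumbent. The incumbent is meanwhile preserved in the third place in memory, and the procedure can be repeated indefinitely.

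Two estimates explain why repetition helps. By Proposition 1(c), the challenger's excess error, while positive, shrinks in each round by a factor of at most $(1-p)(1-\lambda p)$ for some $\lambda>0$. Disagreement with the incumbent cannot disappear so fast. A bias of the third agent towards action 1 removes challenges to an incumbent 1, but it preserves challenges to an incumbent 0. In a given state, the geometric mean of these two probabilities is multiplied by at least $(1-p)\sqrt{1-p^2}$, whatever she believes.

For small $p$, disagreement therefore outlasts the excess error. Since disagreement keeps producing gains, the excess error eventually turns negative. An agent who then sees both actions improves on the incumbent. The proof also deals with agents who do not repeat unanimous observations, by showing that frequent departures create enough disagreement on their own.

### 4.2. *No learning with memory two*

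**Theorem 2.** *If private beliefs are bounded and the topology has memory two, then asymptotic learning fails in every equilibrium.*

*Proof.* See Appendix A. ∥

With memory two, a conflict occupies the whole memory, and nothing records which action was the precedent. An agent uses her signal to settle the conflict only if it is comparably likely in the two states. She then creates a false consensus with probability proportional to that of the conflict. Once society is accurate, only a small fraction of new conflicts originate in a false consensus, so this cost exceeds the benefit. The proof turns this accounting into a positive, non-decreasing quantity that would have to vanish under learning.

**Corollary 1.** *Fix a signal structure with bounded private beliefs and a set $D$ of positive integers. The following are equivalent.*

*(i) Some topology with lags in $D$ yields asymptotic learning in some equilibrium.*

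*(ii) Some topology with lags in $D$ yields asymptotic learning for all signal structures and in all equilibria.*

*(iii) There is no $d$ such that $D\subseteq\{d,2d\}$.*

*Proof.* See Appendix A. ∥

Thus the lags $\{1,3\}$ and $\{2,3\}$ can support learning, while $\{1,2\}$ and $\{5,10\}$ cannot. The classification is the same for all bounded signal structures, however weak or strong.

### 4.3. *The need for randomness*

Call an agent *permanent* if infinitely many agents observe her with positive probability. A topology with memory $K$ has at most $K$ permanent agents, and one with a finite window has none.

**Theorem 3.** *Suppose that private beliefs are bounded, the topology has finite memory, and asymptotic learning occurs in some equilibrium. Let $A$ be the set of permanent agents. Then*
$$\mathbb Q_n(B(n)\subseteq A)\to0\qquad\text{and}\qquad\sum_n\mathbb Q_n(B(n)\subseteq A)=\infty .$$
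*In particular, the topology is not deterministic.*

*Proof.* See Appendix A. ∥

The proof is the unanimity argument that ADLO proposed for their Theorem 3(c). Chen (2026) shows that it fails for bounded neighbourhoods, because unanimity may be impossible. With finite memory only boundedly many agents need to agree, and learning itself guarantees that they can.

### 4.4. *The speed of learning*

The exponent that we obtain in Theorem 1 is very small: for lags $\{1,3\}$ it is $\eta\kappa^{12}/6$. A longer window allows a nearly optimal one.

**Theorem 4.** *Fix a signal structure with bounded private beliefs.*

*(a) For every $\alpha\in(0,1)$ there is a topology with a finite window such that $e_n=O(n^{-\alpha})$ in every equilibrium in which isolated agents break ties in favour of action 0. The window and the topology depend on $\alpha$ and on the signal structure.*

*(b) In every topology and equilibrium, $\sum_ne_n=\infty$. Hence $e_n=O(n^{-\alpha})$ is impossible for $\alpha>1$.*

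*Proof.* See Appendix A. ∥

The restriction on ties is vacuous when $\Lambda\neq1$ almost surely. Part (b) follows from an argument of Drakopoulos, Ozdaglar and Tsitsiklis (2013, Theorem 1) and is included as a benchmark. For symmetric binary signals, Peres, Rácz, Sly and Stuhl (2020) attain error of order $1/n$ with agents who see either nothing or the entire history. Part (a) shows that a bounded window loses arbitrarily little in the exponent.

## 5. CONCLUSION

In the binary model with bounded private beliefs, the least memory compatible with equilibrium learning is three actions, one more than a planner needs. Evidence need not accumulate in a growing record. It can accumulate in the fact that a single dissenting action has survived a long series of comparisons, each made by an agent who could not identify the dissent.

Our positive results concern designed networks whose link probabilities vary over time. They do not say that a typical network with a short window learns. We leave open the best exponent attainable with memory three, whether learning is possible when every agent sees either her full window or nobody, and the memory required with more than two states.

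## APPENDIX A: MAIN PROOFS

### *Proof of Proposition 1*

For $w_0,w_1\ge0$,
$$\int\min\{w_0,w_1\Lambda\}\,d\mathbb F_0\le\sqrt{w_0w_1}\int\sqrt\Lambda\,d\mathbb F_0\le(\tfrac12-\eta)(w_0+w_1).$$
Hence, on any event $G$ determined by the observed actions, an agent can use her signal so that $G$ contributes at most $(\frac12-\eta)\mathbb P(G)$ to her error. Taking $G$ to be the sure event gives the first claim in (a). The second holds because she can copy $x_i$.

For (b), $e_i<1/2$ implies $\mathbb P_h(x_i=h)>\mathbb P_{1-h}(x_i=h)$ for each $h$. After observing only $x_i=h$, the agent therefore strictly prefers $h$ whenever her signal strictly favours $h$.

For (c), note that $\frac12(e_i+e_j)=\mathbb P(x_i=x_j\neq\theta)+\frac12\mathbb P(x_i\ne x_j)$. The agent can follow her neighbours when they agree and apply the bound above to each pattern of disagreement. ∥

### *Proof of Theorem 1*

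The residue classes modulo $\gcd(a,b)$ do not interact, and we use the same construction in each. We may therefore assume that $\gcd(a,b)=1$. Then $b\ne2a$ gives $b\ge3$. Put $L=b(b+1)$ and $\lambda=\eta\kappa^L$, and note that $\lambda<\log 2$.

**Lineages and sweeps.** For $i\in\mathbb Z/b\mathbb Z$, *lineage* $i$ consists of the agents $n\equiv ia\pmod b$. For such an agent, $n-b$ is her latest predecessor in lineage $i$, and $n-a$ is her latest predecessor in lineage $i-1$.

Divide the agents into consecutive *sweeps* of $b$ agents, each containing one member of every lineage. The *head* of a lineage is its member in the most recently completed sweep. Agents in the first sweep are isolated. In each later sweep, every agent $n$ has $B(n)=\{n-b\}$, except for the member of one lineage $i$. Her neighbourhood is given by one of three instructions:

- $\mathrm{Pass}(i,r)$: it is $\{n-a\}$ with probability $r$ and $\{n-b\}$ otherwise.
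- $\mathrm{Isolate}(i,\varepsilon)$: it is empty with probability $\varepsilon$ and $\{n-b\}$ otherwise.
- $\mathrm{Compare}(i)$: it is $\{n-a,n-b\}$.

**Rounds.** A *round at $i$* with parameter $p\le1/2$ has two inputs. The challenger $z$ is the head of lineage $i$, and the incumbent $m$ is the head of lineage $i+1$. The round consists of the $b+1$ sweeps
$$\mathrm{Pass}(i+2,1),\ \dots,\ \mathrm{Pass}(i+b-1,1),\quad \mathrm{Pass}(i+1,1-p),\quad \mathrm{Pass}(i,p),\quad \mathrm{Compare}(i+1),$$
and so contains $L$ agents. The new challenger $z'$ is the agent with two neighbours, whom we call the *comparer*. The new incumbent $m'$ is the head of lineage $i+2$ at the end of the round. These two agents are the inputs of a round at $i+1$.

Let $u$ and $v$ be the comparer's neighbours. Every other agent in the round has exactly one neighbour, so following neighbours backwards gives a path from each of $u$, $v$ and $m'$. The instructions imply the following.

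- The path from $m'$ ends at $m$. This uses $b\ge3$.
- Each of the paths from $u$ and $v$ is determined by its own independent coin. It ends at $z$ with probability $1-p$ and at $m$ with probability $p$.
- Paths with different endpoints are disjoint, because paths that meet coincide from then on.

**Episodes.** An *episode* with parameters $(\varepsilon,p,k)$ starts from a *holder* $H$, who is the head of some lineage $i$. It opens with
$$\mathrm{Pass}(i+1,1),\ \dots,\ \mathrm{Pass}(i+b-1,1),\quad\mathrm{Isolate}(i,\varepsilon).$$
It continues with rounds at $i,i+1,\dots,i+k-1$, and closes with $\mathrm{Compare}(i+k+1)$. The agent who receives this last instruction is the next holder.

The first holder is agent 1. For $t=2,3,\dots$, *stage* $t$ consists of $16^t$ episodes with
$$\varepsilon=2^{-t},\qquad p=1/t,\qquad k=t^2 .$$
This defines the topology.

**Analysis of a round.** Fix a signal structure, an equilibrium, a state $\theta$ and a round. A *link* is a pair, consisting of an agent and her neighbour, that lies on one of the three paths for some values of the coins. A link *defects* if the agent takes the action opposite to her neighbour's. The comparer defects if she sees two equal actions and takes the other one.

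Put $q=p^2/L$. The round is *quiet* in state $\theta$ if, for both $h$, every link that sees $h$, and the comparer when she sees $(h,h)$, defects with probability at most $q$. Let $\mathbb P_\theta^{h,h'}$ be the law of the actions on the paths and of the comparer's action, given $\theta$ and $(x_m,x_z)=(h,h')$.

**Lemma A1.**

*(a) For both $h$, $\mathbb P_\theta^{h,1-h}(x_u\neq x_v)\ge p\kappa^L$.*

*(b) If the round is quiet, then $\mathbb P_\theta^{h,h}(x_{m'}=x_{z'}=h)\ge1-p^2$ for both $h$. Moreover, the numbers $T_h=\mathbb P_\theta^{h,1-h}(x_{m'}=h,\ x_{z'}=1-h)$ satisfy*
$$T_0T_1\ge(1-p)^2(1-p^2)^3 .$$

*(c) If the round is not quiet, then for some $h$,*
$$\mathbb P_\theta^{h,h}(x_u\ne x_v)+\mathbb P_\theta^{h,h}(x_{m'}\neq x_{z'})\ge pq\kappa^L/4 .$$

*Proof.* (a) The paths from $u$ and $v$ have different endpoints with probability $2p(1-p)\ge p$. By Proposition 1(b) and the conditional independence of signals, no link on them defects with probability at least $\kappa^L$.

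(b) The first claim follows from $(1-q)^L\ge1-p^2$. For the second, let $g_h$ be the probability in state $\theta$ that the comparer chooses $h$, averaged equally over the observations $(0,1)$ and $(1,0)$. Then $g_0+g_1=1$.

Suppose that the inputs are $(h,1-h)$ and no link defects. If both coins select $z$, the comparer sees $(1-h,1-h)$. The two outcomes in which the coins differ each have probability $p(1-p)$, and they produce the two patterns of disagreement. Hence
$$T_h\ge(1-q)^L\big[(1-p)^2+2p(1-p)g_{1-h}\big]\ge(1-p^2)(1-p)\big[1+p(2g_{1-h}-1)\big].$$
The product over $h$ of the last bracket is $1-p^2(2g_1-1)^2\ge1-p^2$.

(c) Choose $h$ at which some defection probability exceeds $q$, and let the inputs be $(h,h)$. There are three cases.

Suppose that an offending link lies on a possible path from $u$ or from $v$. Set one coin to select that path and the other to select the other input. This has probability $p(1-p)\ge p/2$, and the two paths are then disjoint. With conditional probability at least $q\kappa^L$, that link defects and no other link on the two paths does. Then $x_u\ne x_v$.

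Suppose next that the comparer's defection probability exceeds $q$. With probability at least $q\kappa^L$, she defects and no link does. Then $x_{m'}\ne x_{z'}$.

In the remaining case, an offending link lies on the path from $m'$, and the comparer follows $(h,h)$ with probability at least $1/2$. Both coins select $z$ with probability at least $1/4$, and the path from $m'$ is then disjoint from the other two. Thus, with probability at least $q\kappa^L/8\ge pq\kappa^L/4$, the offending link is the only defector and $x_{m'}\neq x_{z'}$. ∥

**Lemma A2.** *Let $e$ and $e'$ be the errors of the old and new holders of an episode in stage $t$. Then $e'\le e$. There is $t_0$, depending only on $b,\eta,\kappa$, such that*
$$t\ge t_0\ \text{ and }\ e\ge\exp(-\lambda t/2)\quad\Longrightarrow\quad e'\le e-16^{-t}.$$

*Proof.* Number the rounds $0,\dots,k-1$. Round $j$ has inputs $(m_j,z_j)$ and outputs $(m_{j+1},z_{j+1})$. Let $d_j$ be the probability that its comparer sees a disagreement. Below, $c$ denotes positive constants that depend only on $b,\eta,\kappa$.

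Proposition 1(a) gives $e_{m_j}\le e$, $e_{z_0}\le e+\varepsilon$ and $e'\le\min\{e_{m_k},e_{z_k}\}$. In particular, $e'\le e$. Each neighbour of the comparer in round $j$ has error at most $(1-p)e_{z_j}+pe$. By Proposition 1(c),
$$e_{z_{j+1}}-e\le(1-p)(e_{z_j}-e)-\eta d_j .$$
In terms of $\Delta_j=(1-p)^{-j}(e_{z_j}-e)$, we obtain
$$\Delta_0\le\varepsilon,\qquad\Delta_{j+1}\le\Delta_j-\eta(1-p)^{-j}d_j. \tag{A1}$$
Lemma A1(a) gives $d_j\ge p\kappa^L\,\mathbb P(x_{m_j}\neq x_{z_j})\ge p\kappa^L(e_{z_j}-e)$. Therefore $\Delta_{j+1}\le(1-\lambda p)\Delta_j$, and since $pk=t$,
$$\Delta_{k-1}\le\varepsilon(1-\lambda p)^{k-1}\le2\varepsilon\exp(-\lambda t). \tag{A2}$$

Fix a state $\theta$ with $\mathbb P_\theta(x_H\ne\theta)\ge e$. Since also $\mathbb P_\theta(x_H=\theta)\ge1-2e\ge2\eta$, both values of $x_H$ have probability at least $\eta e$ in this state. The opening contains fewer than $L$ agents. The path from $m_0$ leads to $H$, and so does the path from $z_0$ unless she is isolated, in which case she takes each action with probability at least $\kappa$. Hence, for both $h$,
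$$\mathbb P_\theta(x_{m_0}=h,\ x_{z_0}=1-h)\ge c\varepsilon e,\qquad\mathbb P_\theta(x_{m_0}=x_{z_0}=h)\ge ce. \tag{A3}$$
Assume now that $e\ge\exp(-\lambda t/2)$. Note that $(1-p^2)^k\ge1/4$.

*Case 1: rounds $0,\dots,k-2$ are quiet in state $\theta$.* Apply Lemma A1(b) to the product over $h$ of the probabilities $\mathbb P_\theta(x_{m_j}=h,\ x_{z_j}=1-h)$. By (A3) and the inequality between arithmetic and geometric means,
$$\mathbb P_\theta(x_{m_{k-1}}\ne x_{z_{k-1}})\ge c(1-p)^{k-1}\varepsilon e .$$
Lemma A1(a) then gives $d_{k-1}\ge cp(1-p)^{k-1}\varepsilon e$. By (A1) and (A2), for large $t$,
$$\Delta_k\le\varepsilon\big[2\exp(-\lambda t)-ct^{-1}\exp(-\lambda t/2)\big]\le-\varepsilon\exp(-\lambda t)\le-4^{-t}.$$

*Case 2: round $j\le k-2$ is the first that is not quiet in state $\theta$.* By (A3) and Lemma A1(b), $\mathbb P_\theta(x_{m_j}=x_{z_j}=h)\ge ce$ for both $h$. Applying Lemma A1(c) to round $j$ and Lemma A1(a) to round $j+1$ gives $d_j+d_{j+1}\ge cp^4e$. By (A1), for large $t$,
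$$\Delta_k\le2^{-t}-ct^{-4}\exp(-\lambda t/2)\le-4^{-t}.$$

Finally, $(1-p)^k=(1-1/t)^{t^2}\ge4^{-t}$. In both cases, $e'\le e+(1-p)^k\Delta_k\le e-16^{-t}$. ∥

**Completion of the proof.** Let $t\ge t_0$. Errors lie in $[0,1/2]$, so not all of the $16^t$ episodes of stage $t$ can reduce the holder's error by $16^{-t}$. Hence the last episode of stage $t$, and every later episode, starts with a holder whose error is below $\exp(-\lambda t/2)$.

It remains to bound the errors of the other agents. At the end of an episode's opening, every head has error at most $e+\varepsilon$. No later agent in the episode is isolated, so all of them obey the same bound by Proposition 1(a). An agent in the opening has error at most $\varepsilon$ plus the largest error among the heads at the start of the episode. Every agent in stage $t+1$ therefore has error at most
$$\exp(-\lambda t/2)+2\cdot2^{-t}\le3\exp(-\lambda t/2).$$
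An episode of stage $t$ has $L(t^2+1)$ agents, so only $O(17^t)$ agents have acted by the end of stage $t+1$. Since $\log17<3$, the theorem holds with $\alpha=\lambda/6$. ∥

### *Proofs of Theorems 2 and 3*

**Lemma A3.** *Suppose that beliefs are bounded, $(S_n)$ is a memory sequence with $|S_n|\le K$, and asymptotic learning occurs. Let $A$ be the set of agents who belong to $S_n$ for all large $n$.*

*(a) There is $c>0$ such that $e_n(B)\ge c$ whenever $B\subseteq A$.*

*(b) For all large $n$, if $B(n)\setminus A$ is non-empty and all its members chose $h$, then $x_n=h$ almost surely.*

*Proof.* The set $A$ has at most $K$ members. Let $\pi>0$ be the least probability, in either state, of a feasible profile of their actions, with $\pi=1$ if $A$ is empty. An agent who observes only members of $A$ has error at least $\frac\pi2\int\min\{1,\Lambda\}\,d\mathbb F_0>0$. This proves (a).

Every agent outside $A$ eventually leaves the memory for good. Hence the largest error $\delta_n$ among the members of $S_{n-1}\setminus A$ tends to zero. A feasible observation of the kind described in (b) has probability at least $\pi-2K\delta_n$ in state $h$ and at most $2\delta_n$ in state $1-h$. The ratio eventually exceeds $\gamma$. ∥

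***Proof of Theorem 2.*** Suppose that asymptotic learning occurs. By enlarging the sets $S_n$ inductively, we may assume that $|S_n|=2$ for $n\ge2$. At each later date, either the memory is unchanged or agent $n$ replaces one of its two members. Let $A$ be as in Lemma A3.

If $|A|=2$, Lemma A3(a) contradicts learning. If $|A|=1$, let $j_n$ be the other member of $S_n$ for large $n$, so that $j_n\to\infty$. A late agent who replaces $j_{n-1}$ either observes and copies her, or has conditional error at least $c$. Hence $e_{j_n}\ge\min\{e_{j_{n-1}},c\}$ for all large $n$. Since errors are positive, this also contradicts learning.

Now let $A=\emptyset$, and put $\delta=1/[\gamma(1+\gamma)]$. Choose $N$ such that Lemma A3(b) applies to all $n>N$, and such that every $i\in S_n$ with $n\ge N$ satisfies $e_i<1/4$ and $2\gamma e_i\le\delta(1-2e_i)$. Let $Y_n\in\{0,1\}^2$ list the actions of the members of $S_n$, a new member taking the position of the one she replaces. Call $Y_n$ *mixed* if its two entries differ.

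*Step 1: labels.* We define auxiliary labels $\ell_n\in\{0,1,*\}$, which the agents do not see. Set $\ell_N=h$ if $Y_N=(h,h)$, and $\ell_N=*$ otherwise. If the memory does not change, neither does the label. Otherwise, one member is replaced by agent $n$ and the other is kept. Let $h$ be the kept member's action.

1. If $B(n)$ is empty or contains only the kept member, set $\ell_n=h$.
2. If $B(n)$ contains only the replaced member, or contains both members and they agree, then $Y_n=Y_{n-1}$. Leave the label unchanged.
3. Suppose that $B(n)$ contains both members and $Y_{n-1}=y$ is mixed. Let $\chi_\theta$ be the probability in state $\theta$ that $x_n=h$ at this observation, and let $\chi=\max\{\chi_0,\chi_1\}$. If $x_n=h$, set $\ell_n=h$. Otherwise $Y_n=y$. In that event, retain the label with probability $(1-\chi)/(1-\chi_\theta)$ and set it to $*$ with the remaining probability.

In case 3, the probability of remaining at $y$ with the label retained is $1-\chi$ in both states. By induction, $Y_n=(h,h)$ implies $\ell_n=h$.

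*Step 2: an invariant.* For every $n\ge N$, mixed $y$ and $\ell\in\{0,1\}$,
$$\mathbb P_{1-\ell}(Y_n=y,\ \ell_n=\ell)\le\delta\,\mathbb P_\ell(Y_n=y,\ \ell_n=\ell). \tag{A4}$$
Both sides vanish at $n=N$. At a date when the memory changes, let $i$ be the kept member and $h$ her entry in $y$. Then
$$\mathbb P_\theta(Y_n=y,\ell_n=\ell)=\rho\,\mathbb P_\theta(Y_{n-1}=y,\ell_{n-1}=\ell)+\mathbf 1_{\{\ell=h\}}\,\mathbb Q_n(\emptyset)\,\mathbb P_\theta(x_i=h)\,\mathbb P_\theta(x_n\ne h\mid B(n)=\emptyset),$$
where the retention probability $\rho$ does not depend on $\theta$. The last term in state $1-h$ is at most $2\gamma e_i/(1-2e_i)\le\delta$ times its value in state $h$. This proves (A4).

*Step 3: a monotone quantity.* We claim that
$$\Phi_n=\mathbb P_1(\ell_n=0)+\mathbb P_0(\ell_n=1)$$
is non-decreasing. Condition on $B(n)$, which is independent of the past. The label can change only when $Y_{n-1}$ is mixed. Fix a mixed $y$ with kept action $h$, and write
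$$\bar h=1-h,\qquad\mu_\theta=\mathbb P_\theta(Y_{n-1}=y),\qquad V_\theta(\ell)=\mathbb P_\theta(Y_{n-1}=y,\ \ell_{n-1}=\ell).$$
The event $\{Y_{n-1}=y\}$ contributes $X=V_{\bar h}(h)+V_h(\bar h)$ to $\Phi_{n-1}$. By (A4),
$$X\le V_{\bar h}(h)+V_{\bar h}(\bar h)\le\mu_{\bar h}\qquad\text{and}\qquad X\le\delta(\mu_0+\mu_1). \tag{A5}$$
Its contribution to $\Phi_n$ is $\mu_{\bar h}\ge X$ in case 1 and $X$ in case 2. In case 3 it is $\chi_{\bar h}\mu_{\bar h}+(1-\chi)X$, so we need $\chi_{\bar h}\mu_{\bar h}\ge\chi X$.

If $\chi_0=\chi_1$, this follows from the first part of (A5). Otherwise the agent's action depends on her signal, which requires $\mu_h\le\gamma\mu_{\bar h}$. Bounded beliefs also give $\chi_{\bar h}\ge\chi/\gamma$. By the second part of (A5),
$$\chi X\le\chi\delta(1+\gamma)\mu_{\bar h}=\chi\mu_{\bar h}/\gamma\le\chi_{\bar h}\mu_{\bar h}.$$
This proves the claim.

*Step 4: the contradiction.* The profile $Y_N=(0,0)$ has positive probability in state 0, and hence in state 1. Thus $\Phi_n\ge\Phi_N>0$ for all $n\ge N$. But learning implies
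$$\Phi_n\le\mathbb P_1(Y_n\ne(1,1))+\mathbb P_0(Y_n\ne(0,0))\to0. \qquad ∥$$

***Proof of Theorem 3.*** Let $S_n$ consist of the agents up to $n$ whom some agent after $n$ observes with positive probability. This is a memory sequence, and the set $A$ of Lemma A3 is the set of permanent agents. Put $\varepsilon_n=\mathbb Q_n(B(n)\subseteq A)$. Lemma A3(a) gives $e_n\ge c\varepsilon_n$, so $\varepsilon_n\to0$.

Suppose that $\sum_n\varepsilon_n<\infty$, and take $N$ large. With positive probability in state 1, and hence in state 0, all members of $S_N\setminus A$ choose 1. Independently, with probability $\prod_{n>N}(1-\varepsilon_n)>0$, every agent after $N$ observes someone outside $A$. When both events occur, Lemma A3(b) shows inductively that every agent after $N$ chooses 1. This contradicts learning in state 0.

In a deterministic topology each $\varepsilon_n$ is 0 or 1, so the two conclusions are incompatible. ∥

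### *Proof of Corollary 1*

If (iii) holds, then $D$ contains some $a<b$ with $b\neq2a$, and Theorem 1 gives (ii). Clearly (ii) implies (i). If $D\subseteq\{d,2d\}$, each residue class modulo $d$ forms a separate network with window two, so Theorem 2 rules out (i). ∥

### *Proof of Theorem 4*

**Part (a).** Let $\pi_\theta\in[\kappa,1-\kappa]$ be the probability that an isolated agent errs in state $\theta$. The rule for ties makes it the same for all agents. For a pair of agents $(m,z)$, put
$$R_\theta=\mathbb P_\theta(x_m=\theta\neq x_z),\qquad W_\theta=\mathbb P_\theta(x_z=\theta\ne x_m).$$
For $\nu>0$ and a tolerance $\tau$ fixed below, call the pair *$\nu$-regular* if, in both states,
$$|R_\theta-\nu\pi_\theta|\le\tau\nu\qquad\text{and}\qquad W_\theta\le\tau\nu .$$

*Step 1: a test.* A *unit* consists of four new agents.

- The first observes $z$ with probability $r$, and $m$ otherwise.
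- The second observes $z$ with probability $1-r$, and $m$ otherwise.
- The third observes the first two.
- The fourth, the *reader*, observes the third with probability $1/2$, $z$ with probability $\omega$, and $m$ with probability $1/2-\omega$.

A *test* consists of $J\ge2$ units and a *judge* who observes the $J$ readers. In Steps 1 and 2 we assume that every agent who sees a non-empty unanimous neighbourhood follows it. Step 3 verifies this. In particular, if $x_m=x_z$, everyone in the test takes that action.

For a regular pair, the likelihood ratios of the third agent's observations $(1,0)$ and $(0,1)$ are
$$\frac{R_1(1-r)^2+W_1r^2}{R_0r^2+W_0(1-r)^2}\qquad\text{and}\qquad\frac{R_1r^2+W_1(1-r)^2}{R_0(1-r)^2+W_0r^2}.$$
As $\tau\to0$ they converge, uniformly over $\nu$ and regular pairs, to
$$\Gamma=\frac{\pi_1(1-r)^2}{\pi_0r^2}\qquad\text{and}\qquad\Gamma'=\frac{\pi_1r^2}{\pi_0(1-r)^2}.$$
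Choose $r\in(0,1)$ so that neither $1/\Gamma$ nor $1/\Gamma'$ is an atom of $\Lambda$, and so that $\Gamma$ is close enough to 1 for $\Lambda$ to fall on each side of $1/\Gamma$ with positive probability. However she breaks ties, her probabilities of choosing 1 then converge to $g_\theta=\mathbb F_\theta(\Gamma\Lambda>1)$ and $g'_\theta=\mathbb F_\theta(\Gamma'\Lambda>1)$. These satisfy $g_1>g_0$ and $g_1'\ge g_0'$.

Let $U_\theta$ and $V_\theta$ be the probabilities that a reader chooses 1 in state $\theta$, given $(x_m,x_z)=(0,1)$ and $(1,0)$ respectively. Their limits are
$$U^*_\theta=\tfrac12\big[r(1-r)+r^2g_\theta+(1-r)^2g_\theta'\big]+\omega,$$
$$V^*_\theta=\tfrac12\big[r(1-r)+(1-r)^2g_\theta+r^2g'_\theta\big]+\tfrac12-\omega .$$
The differences $U_1^*-U_0^*$ and $V^*_1-V^*_0$ are positive and do not depend on $\omega$. The difference $V_1^*-U_0^*$ is positive at $\omega=0$ and negative at $\omega=1/2$. Choose $\omega$ to make it positive but smaller than the other two, so that $V_0^*<U_0^*<V_1^*<U_1^*$.

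Fix $\varphi\in(U_0^*,V_1^*)$. Then fix $\tau\le\kappa/2$ so small that, for every regular pair and every reader,
$$0<V_0<U_0<\varphi-\tau,\qquad\varphi+\tau<V_1<U_1<1. \tag{A6}$$
Finally, choose $\zeta\in(0,\tau/16]$ with $(1-\zeta)^{-3}<2^{1/\alpha-1}$, and choose $J$ with $(4/\kappa)\exp(-2\tau^2J)\le\zeta$.

*Step 2: accuracy of the judge.* We claim that, for a regular pair, the judge errs with probability at most $\zeta$ conditional on either state and either pattern with $x_m\ne x_z$.

Given the state and the pattern, the readers are independent. The judge could choose 1 exactly when more than $\varphi J$ readers do. This rule agrees with her own when $x_m=x_z$. Let $\xi_\theta$ be her probability of error in state $\theta$ given $x_m=\theta\ne x_z$. Optimality, (A6) and Hoeffding's inequality give
$$R_0\xi_0+R_1\xi_1\le(R_0+R_1+W_0+W_1)\exp(-2\tau^2J).$$
Since $R_\theta\ge\kappa\nu/2$ and $R_\theta+W_\theta\le\nu$, we obtain $\xi_\theta\le\zeta$.

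Non-unanimous profiles of readers arise only when $x_m\neq x_z$. By (A6), changing one entry from 0 to 1 within this set of profiles multiplies the profile's probability by more than $\varphi/(1-\varphi)$ in state 1, and by less in state 0. The judge also follows unanimous profiles. For almost every signal, her action is therefore non-decreasing in the readers' actions. Since $U_1>V_1$ and $V_0<U_0$, her probability of error given $x_z=\theta\ne x_m$ is at most $\xi_\theta$. This proves the claim.

*Step 3: an episode.* Put $E=2^{-t}$, $k=3t$ and $\nu_j=2^{-j}E$. Start from a holder $H_0=m_0$ whose error is $e\le E$. Agent $z_0$ is isolated with probability $\nu_0$ and otherwise observes $m_0$. For $j=0,\dots,k-1$, add a test of $(m_j,z_j)$ with judge $w_j$, followed by three agents:

- $m_{j+1}$ observes $m_j$;
- $z_{j+1}$ is isolated with probability $\nu_{j+1}$ and otherwise observes $w_j$;
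- $H_{j+1}$ observes $H_j$ and $w_j$.

The next holder is $H_k$. By Proposition 1(a), her error is at most $e$ and at most that of each judge. All lags are bounded in terms of $J$.

Every agent in the episode has error at most $e+\sum_j\nu_j\le3E$. A unanimous observation of $h$ therefore has probability at least $1-6JE$ in state $h$ and at most $6E$ in the other state. Fix $t_0$ such that $1-6JE>6\gamma E$ and $E\le\tau/4$ for all $t\ge t_0$. For such $t$, unanimous observations are followed, as assumed above. In particular, $x_{m_j}=x_{m_0}$ for all $j$.

*Step 4: the gain from an episode.* Suppose that $t\ge t_0$ and $E/2\le e\le E$. Put $\beta_\theta=\mathbb P_\theta(x_{m_0}\ne\theta)$, so that $\beta_\theta\le2E$ and $\beta_0+\beta_1\ge E$. Let $R^j_\theta,W_\theta^j$ refer to the pair $(m_j,z_j)$, and $\hat R^j_\theta,\hat W^j_\theta$ to the pair $(m_j,w_j)$. Then
$$R_\theta^{j+1}=(1-\nu_{j+1})\hat R^j_\theta+\nu_{j+1}\pi_\theta(1-\beta_\theta),\qquad W_\theta^{j+1}=(1-\nu_{j+1})\hat W^j_\theta+\nu_{j+1}(1-\pi_\theta)\beta_\theta. \tag{A7}$$
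The same formulas, with the hatted terms set to zero, give $R_\theta^0$ and $W^0_\theta$.

Say that index $j$ is regular if $(m_j,z_j)$ is $\nu_j$-regular. Index 0 is regular because $2E\le\tau$. If $j<k$ is regular, Step 2 gives
$$\hat R_\theta^j\le\zeta\nu_j,\qquad\hat W^j_\theta\ge(1-\zeta)W^j_\theta. \tag{A8}$$
By (A7), the condition on $R_\theta$ then holds at $j+1$. Moreover, if all indices below $j$ are regular,
$$W_0^j+W_1^j\ge\kappa E^2(1-\zeta)^j\prod_{i=1}^j(1-\nu_i)\ge\tfrac12\kappa E^2(1-\zeta)^j. \tag{A9}$$
At $j=k$ the right side is at least $\kappa E^3/2$, whereas regularity would bound the left side by $2\tau E^4<\kappa E^3/2$. So there is $j<k$ such that $0,\dots,j$ are regular and $j+1$ is not.

For this $j$, some state has $W_\theta^{j+1}>\tau\nu_{j+1}$. By (A7), $\hat W_\theta^j\ge(\tau-2E)\nu_{j+1}\ge\tau\nu_j/4$. By (A8), $\hat R_0^j+\hat R_1^j\le\tau\nu_j/8$. Using (A8) and (A9),
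$$e-e_{w_j}=\tfrac12\big(\hat W_0^j+\hat W_1^j-\hat R_0^j-\hat R_1^j\big)\ge\tfrac14\big(\hat W_0^j+\hat W_1^j\big)\ge\tfrac18\kappa E^2(1-\zeta)^{3t}.$$
The holder's error falls by at least this amount.

*Step 5: the topology.* Begin with an initial segment of the topology of Theorem 1 for lags $\{1,3\}$. Make it long enough that its last agent has error at most $2^{-t_0}$ in every equilibrium, and let her be the first holder. For $t\ge t_0$, stage $t$ consists of $\lceil8\kappa^{-1}2^t(1-\zeta)^{-3t}\rceil$ episodes with $E=2^{-t}$.

By Step 4 and induction, the holder's error is at most $2^{-t}$ at the start of stage $t$ and at most $2^{-t-1}$ at its end. Every agent in the stage has error at most $3\cdot2^{-t}$. The number of agents up to the end of the stage is $O(t2^t(1-\zeta)^{-3t})=O(2^{t/\alpha})$. Hence $e_n=O(n^{-\alpha})$.

**Part (b).** If $\sum_ne_n<\infty$, then almost surely $x_n=\theta$ for all large $n$. Only countably many sequences are eventually equal to 1, so one of them, $(y_n)$, has positive probability in state 1. Let
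$$c_n^\theta=\mathbb P_\theta(x_n\ne y_n\mid x_i=y_i\text{ for all }i<n).$$
Then $\sum_nc_n^1<\infty$. Bounded beliefs give $c_n^0\le\gamma c_n^1$, and mutual absolute continuity gives $c^0_n<1$. Thus $(y_n)$ also has positive probability in state 0, a contradiction. ∥
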